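\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\eps}{\varepsilon}

\title{The Approximability of Envy-free Pricing for Consecutive Ad Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study revenue maximization with envy-free prices for $m$ ad slots on a line. Each slot has a quality, and advertiser $i$ needs $d_i$ consecutive slots, which she values at $v_i$ per unit of quality. Deng, Goldberg, Sun, Tang and Zhang solved this problem for equal demands and monotone qualities, and showed that unequal demands make it NP-hard. We show that its approximability for arbitrary demands is governed by the \emph{slack} $\delta=(m-d_{\max}+1)/m$, where $d_{\max}$ is the largest demand.

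For identical qualities the threshold is exactly $\delta$. For fixed $\delta\in(0,1)$ and $\eps>0$, a $\delta-\eps$ fraction of the optimal revenue can be obtained in polynomial time, and obtaining $\delta+\eps$ is NP-hard. With no bound on the slack, approximation within $m^{1-\eps}$ is NP-hard. For arbitrary monotone qualities, the usual position auction setting, we obtain a $\delta/180$ fraction, which is optimal up to the constant unless P${}={}$NP. If the qualities consist of $h$ monotone runs, each long enough for the largest ad, we obtain an $\Omega(\delta/\min\{h,\log m\})$ fraction, with the slack measured in the shortest run. All the algorithms are deterministic and their output is exactly envy-free.
\end{abstract}

\section{Introduction}

Envy-freeness has been central to the theory of position auctions since the work of Edelman, Ostrovsky and Schwarz~\cite{EOS07} and Varian~\cite{Va07}. It asks that the publisher post one price for each slot and that every advertiser receive what she would choose at those prices. When every ad fills one slot, the most profitable such prices are well understood.

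Banners and commercial breaks, however, carry ads of different sizes, and each ad must be shown in one piece. Deng, Goldberg, Sun, Tang and Zhang~\cite{DGSTZ13} introduced a model for these markets. When the slot qualities have a constant number of peaks, they computed the optimal Bayesian auction and the best competitive equilibrium, if one exists. An envy-free solution always exists, but their algorithm for finding the best one requires all ads to have the same size. For mixed sizes, which are the reason for the model, they proved NP-hardness and gave no algorithm. We know of no later approximation result for this problem.

Mixed sizes give the publisher a new tool. By leaving a slot empty between two cheap small ads, she prevents a large advertiser from buying that space, and can then charge large ads more per slot. They also create an obstacle, since a small advertiser can envy any part of a large ad. We determine how much revenue can be found efficiently under these two effects: exactly for identical qualities, and up to a constant factor for monotone qualities.

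\subsection{Our Model and Results}

We use the model of~\cite{DGSTZ13} without change.
\begin{itemize}
\item {\bf Items.} There are $m$ slots on a line, with qualities $q_1,\dots,q_m$.
\item {\bf Buyers.} Buyer $i$ receives $d_i$ consecutive slots or nothing.
\item {\bf Valuations.} Her value for these slots is $v_i$ times their total quality.
\end{itemize}
Let $\OPT$ be the largest revenue of an envy-free solution. The slack $\delta=(m-d_{\max}+1)/m$ is essentially the fraction of the line that the largest ad leaves free. All algorithms below run in polynomial time.

\begin{itemize}
\item {\bf Monotone qualities.} We obtain revenue $\delta\cdot\OPT/180$ (Theorem~\ref{thm:mono}). This is a constant-factor approximation whenever, say, no ad needs more than nine tenths of the line. The algorithm places the buyers according to a single ranking that does not depend on the qualities.
\item {\bf Identical qualities.} For every fixed $\eps>0$ we obtain $(\delta-\eps)\OPT$ (Theorem~\ref{thm:ident}). For every fixed $\delta\in(0,1)$, obtaining $(\delta+\eps)\OPT$ on instances of slack at least $\delta$ is NP-hard. So is obtaining $\OPT/m^{1-\eps}$ on instances of unrestricted slack (Theorem~\ref{thm:hard}). Since identical qualities are monotone, the factor $\delta$ in the previous result is also necessary.
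\item {\bf Multiple peaks.} Suppose that the line is divided into $h$ monotone runs, each of length at least $d_{\max}$, and measure $\delta$ in the shortest run. We obtain $\delta\cdot\OPT/(220h)$. For any $h$ we also obtain, as revenue, a $\delta/(6(1+\ln m))$ fraction of the optimal welfare (Theorem~\ref{thm:multi}). Slack relative to the whole line would not suffice here: with a single peak and $d_{\max}\le\sqrt m$, obtaining $\OPT/m^{1/5}$ is NP-hard (Theorem~\ref{thm:peak}).
\end{itemize}

\subsection{Related Works}

The algorithmic study of envy-free pricing began with Guruswami et al.~\cite{GHK05}. The closest work to ours, besides~\cite{DGSTZ13}, concerns \emph{sharp} demands, where a buyer needs exactly $d_i$ items that need not be consecutive. Chen et al.~\cite{CDGZ12} showed that this version is NP-hard, and polynomial for bounded demands. Bil\`o, Flammini and Monaco~\cite{BFM13} proved $m^{1-\eps}$-hardness for it and gave a $2$-approximation for a class of ``proper'' instances. We borrow two ideas from their paper: a winner forces all buyers with smaller demand and higher value to win, and hardness can come from deciding whether one very large buyer can be served. Their reduction encodes Partition in the qualities, whereas ours has only identical qualities to work with. Their algorithm does not apply here, because in their model an empty slot separates nothing and higher values always receive better items.

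For identical items without a linear order, envy-free item and bundle prices are studied in~\cite{FFLS12,MSZ15}, and prices that depend on size in~\cite{AH06}. Br\^anzei et al.~\cite{BFMZ16} state guarantees for truthful multi-unit auctions with budgets in terms of the largest market share, a parameter similar to our $1-\delta$.

We use several known techniques. Expressing envy-free revenue through a concave revenue curve follows Myerson~\cite{My81} and Hartline and Yan~\cite{HY11}. Section~\ref{sec:mono} also uses the nesting of maximizers of supermodular functions~\cite{To78} and the standard device of randomized doubling. The logarithmic bound uses a common reserve price, as in~\cite{GHK05}. Section~\ref{sec:ident} uses the cutting-stock linear program of Gilmore and Gomory~\cite{GG61}, together with a capacity-constrained form of the discounting argument attributed to Nisan (see~\cite{BBHM08,CHK07}).

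\subsection{Organization}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:mono} treats monotone qualities, and Section~\ref{sec:multi} treats multiple peaks. Section~\ref{sec:ident} proves the hardness results and then the matching algorithm for identical qualities. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

There are $n$ buyers, with rational values $v_i>0$ and demands $d_i\in[m]=\{1,\dots,m\}$. The rational qualities $q_j\ge0$ are listed explicitly, so running times may be polynomial in $m$. A \emph{window} is a set of consecutive slots. We write $q(I)$ and $p(I)$ for the total quality and price of a set $I$ of slots, $d(S)$ for the total demand of a set $S$ of buyers, and $a^+=\max\{a,0\}$.

An allocation gives the buyers disjoint sets $X_i$. Each $X_i$ is either a window of length $d_i$, in which case $i$ is a \emph{winner}, or is empty, in which case she is a \emph{loser}.

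\begin{definition}[\cite{DGSTZ13}]
An allocation with slot prices $p_j\ge0$ is \emph{envy-free} if every utility $u_i=v_iq(X_i)-p(X_i)$ is non-negative and is at least $v_iq(I)-p(I)$ for every window $I$ of length $d_i$. Its \emph{revenue} is $\sum_ip(X_i)$.
\end{definition}

In the solutions we construct, every unsold slot costs more than $v_{\max}q([m])$. Hence only windows consisting of sold slots need to be checked. The optimal welfare $\SW$ is the maximum of $\sum_iv_iq(X_i)$ over all allocations, and $\OPT\le\SW$. Revenue $\SW/m$ is always available: give a buyer of highest value a window containing the best slot, at prices $v_{\max}q_j$.

\begin{definition}
A \emph{run} is a window on which the qualities are non-increasing or non-decreasing. Given a partition of $[m]$ into runs, the shortest of which has length $\Lambda\ge d_{\max}$, the \emph{slack} is $\delta=(\Lambda-d_{\max}+1)/\Lambda$. For monotone qualities we take $\Lambda=m$.
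\end{definition}

The next example shows why a constant-factor approximation has to discriminate by size.

\begin{example}[A common price loses a logarithmic factor]
Take $m=2\cdot4^k$ slots of quality $1$. For each $t\in[k]$ there are $4^{k-t}$ buyers with demand $2^t$ and value $2^t$. Serve everyone, separate the ads by empty slots, and price each sold slot at its owner's value. A buyer fits only into ads whose slots cost at least her value, so this is envy-free, and the revenue is $k4^k$. A common price for all sold slots earns less than $2\cdot4^k$.
\end{example}

\section{Envy-free Pricing for the Monotone Case}\label{sec:mono}

Assume that $q_1\ge\dots\ge q_m$, and put $\omega_b=q_b-q_{b+1}$, with $q_{m+1}=0$. We first describe a family of envy-free solutions, then bound $\OPT$ from above, and finally find a member of the family that comes close to the bound.

Call a set $S$ of buyers \emph{closed} if $k\in S$, $d_i\le d_k$ and $v_i>v_k$ together imply $i\in S$. Unions and intersections of closed sets are closed. With $\min\emptyset=\infty$, define
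\[
r_S(d)=\min\{v_k: k\in S,\ d_k\ge d\},\qquad \Rev(S)=\sum_{i\in S}d_i\,r_S(d_i).
\]
The rate $r_S(d)$ is non-decreasing in $d$ and non-increasing in $S$. For closed $S$,
\begin{equation}\label{eq:rate}
r_S(d_i)\le v_i\ \text{ if } i\in S,\qquad r_S(d_i)\ge v_i\ \text{ if } i\notin S.
\end{equation}

An order of the buyers is \emph{admissible} if all its prefixes are closed. Number the buyers in such an order and let $D_i=d([i])$. Applying (\ref{eq:rate}) to $[i-1]$ gives $r_{[i]}(d_i)=v_i$. Define $F(0)=0$ and
\[
F(x)=\sum_{k<i}d_k\,r_{[i]}(d_k)+(x-D_{i-1})v_i\qquad\text{for real }x\in(D_{i-1},D_i].
\]
Thus $F$ increases on each of these intervals, and $F(D_i)=\Rev([i])$. A \emph{layout} places a prefix of the order from left to right, with at least one unsold slot between any two ads. Let $x(b)$ be the number of slots of $[b]$ that it sells.

\begin{lemma}\label{lem:price}
Every layout of an admissible order has envy-free prices with revenue $\sum_b\omega_bF(x(b))$.
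\end{lemma}
\begin{proof}
Let $S_b$ be the set of buyers who own a slot in $[b]$. It is a prefix of the order and hence closed. If buyer $k$ owns slot $j$, set
\[
p_j=\sum_{b\ge j}\omega_b\,r_{S_b}(d_k).
\]
Exchanging the order of summation gives the stated revenue.

Fix a buyer $i$ and let $U_i=\sum_b\omega_b(v_i-r_{S_b}(d_i))^+$. A sold window of length $d_i$ lies within the ad of one buyer $k$, and $d_k\ge d_i$. Each of its slots $j$ therefore satisfies
\[
v_iq_j-p_j\le\sum_{b\ge j}\omega_b\bigl(v_i-r_{S_b}(d_i)\bigr)\le U_i.
\]
If $i$ loses, then $U_i=0$ by (\ref{eq:rate}). Suppose that $i$ wins and $j\in X_i$. For $b\ge j$ we have $i\in S_b$, so $r_{S_b}(d_i)\le v_i$. For $b<j$ we have $S_b\subseteq[i]$, so $r_{S_b}(d_i)\ge v_i$. Both inequalities above are then equalities, and $u_i=d_iU_i\ge0$. In either case $i$ is envy-free.
\end{proof}

Our upper bound on $\OPT$ uses the following quantities:
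\[
\Phi(\mu)=\max_{S\text{ closed}}\bigl(\Rev(S)-\mu\,d(S)\bigr),\qquad
R(x)=\min_{\mu\ge0}\bigl(\Phi(\mu)+\mu x\bigr),\qquad
B=\sum_b\omega_bR(b).
\]
The function $R$ is concave and non-decreasing, with $R(0)=0$. In particular, $R(\kappa x)\ge\kappa R(x)$ for $\kappa\in[0,1]$. If $b(s)$ is the number of slots of quality at least $s$, then $B=\int_0^\infty R(b(s))\,ds$.

\begin{lemma}\label{lem:chain}
Let $r$ be a non-decreasing function of the demand. Suppose that $0\le y_i\le d_i$, that $y_i=0$ whenever $v_i<r(d_i)$, and that $\sum_iy_i\le x$. Then $\sum_iy_ir(d_i)\le R(x)$.
\end{lemma}
\begin{proof}
For $\mu\ge0$, the set $S=\{i:v_i\ge\max\{r(d_i),\mu\}\}$ is closed and has $r_S(d)\ge\max\{r(d),\mu\}$. It contains every $i$ with $y_i>0$ and $r(d_i)>\mu$. Hence
$\Phi(\mu)\ge\sum_{i\in S}d_i(r(d_i)-\mu)^+\ge\sum_iy_ir(d_i)-\mu x$.
\end{proof}

\begin{lemma}\label{lem:upper}
$\OPT\le9B$.
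\end{lemma}
\begin{proof}
Take an envy-free solution. For a winner $i$, let $\theta_i$ be the average quality of her slots, let $\ell_i$ be their lowest quality, and let $a_i=u_i/(v_id_i)\ge0$. She pays
\[
v_id_i(\theta_i-a_i)=v_id_i(\theta_i-\ell_i)+v_id_i(\ell_i-a_i).
\]
The first term on the right is $\int_{\ell_i}^\infty v_i\,|\{j\in X_i:q_j\ge s\}|\,ds$. For each $s$, at most one winner has both a slot of quality at least $s$ and a slot of lower quality. By Lemma~\ref{lem:chain} with $r\equiv v_i$, her integrand is at most $R(b(s))$. So the first terms sum to at most $B$.

For the second terms, we need only consider winners with $\ell_i>a_i$. Give each of them the interval $J_i=[a_i,(a_i+\ell_i)/2]$. We claim that
\begin{equation}\label{eq:claim}
J_i\cap J_k\ne\emptyset\ \text{ and }\ d_i\le d_k\quad\Longrightarrow\quad v_i\le4v_k.
\end{equation}
Cut $t=\lfloor d_k/d_i\rfloor$ windows of length $d_i$ from the left end of $X_k$. Their slots have average quality at least $\theta_k$, and together they cost at most $p(X_k)$. Since $i$ envies none of these windows, $tu_i\ge v_itd_i\theta_k-p(X_k)$. Equivalently,
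\[
v_i\,td_i(\theta_k-a_i)\le v_kd_k(\theta_k-a_k).
\]
Now $td_i\ge d_k/2$. As the intervals meet, $a_i\le(a_k+\theta_k)/2$, so $\theta_k-a_i\ge(\theta_k-a_k)/2>0$. This proves (\ref{eq:claim}).

Fix $s$ and let $W_s=\{i:s\in J_i\}$. All slots of these buyers have quality at least $s$, so $d(W_s)\le b(s)$. Put $r(d)=\frac14\max\{v_i:i\in W_s,\ d_i\le d\}$, with $\max\emptyset=0$. By (\ref{eq:claim}), $v_k/4\le r(d_k)\le v_k$ for $k\in W_s$. Lemma~\ref{lem:chain} gives $\sum_{k\in W_s}v_kd_k\le4R(b(s))$. Hence the second terms sum to at most $2\int_0^\infty\sum_{k\in W_s}v_kd_k\,ds\le8B$.
\end{proof}

Next we show that a single order approximates $R$ at all capacities at once.

\begin{lemma}\label{lem:order}
In polynomial time, and without using the qualities, one can find an admissible order such that $\max\{F(y):0<y\le\min\{x,D_n\}\}\ge R(x)/2$ for every $x>0$.
\end{lemma}
\begin{proof}
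For closed sets $S$ and $T$ we have
\begin{equation}\label{eq:super}
\Rev(S\cup T)+\Rev(S\cap T)\ge\Rev(S)+\Rev(T).
\end{equation}
This holds buyer by buyer. For $i\in S\cap T$, use $r_{S\cup T}=\min\{r_S,r_T\}$ and $r_{S\cap T}\ge\max\{r_S,r_T\}$. For $i\in S\setminus T$, (\ref{eq:rate}) gives $r_T(d_i)\ge v_i\ge r_S(d_i)$, so $r_{S\cup T}(d_i)=r_S(d_i)$. The case $i\in T\setminus S$ is symmetric.

Suppose that $S$ attains $\Phi(\mu)$ and $T$ attains $\Phi(\mu')$, where $\mu>\mu'$. By (\ref{eq:super}),
\[
\mu'\,d(S\setminus T)\ge\Rev(S\cup T)-\Rev(T)\ge\Rev(S)-\Rev(S\cap T)\ge\mu\,d(S\setminus T),
\]
so $S\subseteq T$.

The best closed set of each total demand can be found by dynamic programming. Scan the demands from largest to smallest, remembering the total demand and the least value chosen so far. At each demand, choose some number of the highest-valued buyers, including all those whose value exceeds the remembered one. This determines the piecewise linear function $\Phi$. Taking one maximizer for each of its pieces on $(0,\infty)$, from right to left, gives a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_e$. List the buyers of $S_1$, then those of $S_2\setminus S_1$, and so on, ending with those outside $S_e$. Sort each part by non-increasing value. This order is admissible.

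If $x\ge d(S_e)$, then $R(x)\le\Phi(0)=F(d(S_e))$. Otherwise write $x=d(S_{c-1})+\kappa E$, where $E=d(S_c\setminus S_{c-1})$ and $0<\kappa\le1$. Using the value of $\mu$ at which $S_{c-1}$ and $S_c$ are both optimal, we get
\[
R(x)\le(1-\kappa)\Rev(S_{c-1})+\kappa\Rev(S_c).
\]
As $\Rev(S_{c-1})=F(d(S_{c-1}))$, it remains to show that $\kappa\Rev(S_c)\le F(x)$.

Let $x\in(D_{i-1},D_i]$. Rates can only fall when $[i]$ is enlarged to $S_c$, and the buyers of $S_c$ from $i$ onwards have rate at most $v_i$. Thus $\Rev(S_c)\le F(x)+(1-\kappa)Ev_i$. Every $k\in[i]\setminus S_{c-1}$ has $r_{S_{c-1}}(d_k)\ge v_k\ge v_i$, and it follows that all these buyers have $r_{[i]}(d_k)\ge v_i$. Thus $F(x)\ge\kappa Ev_i$. The two bounds give $\kappa\Rev(S_c)\le F(x)$.
\end{proof}

Since $F$ is not monotone, packing the ads tightly may earn little. We instead leave a long gap after each of a sequence of record values of $F$.

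\begin{lemma}\label{lem:layout}
The order of Lemma~\ref{lem:order} has a layout with revenue at least $\delta B/20$.
\end{lemma}
\begin{proof}
Let $\Delta=\delta m=m-d_{\max}+1$. Draw $U$ uniformly from $[0,1)$ and put $T_c=9^{c+U}$ for $c\in\mathbb Z$. Call $c$ a \emph{phase} if $3T_c\le\Delta$. Let $x_c$ be the smallest maximizer of $F$ on $(0,\min\{T_c,D_n\}]$, and define $i_c$ by $x_c\in(D_{i_c-1},D_{i_c}]$. Both are non-decreasing in $c$, and $i_c=1$ when $T_c\le1$.

Buyer $1$ starts at slot $1$. In phase $c$, place the buyers $i_{c-1}+1,\dots,i_c$ as far left as possible, leaving an empty slot after each previous ad and using no slot $j\le T_c$. By induction, at most $T_c+2D_{i-1}$ slots precede any buyer $i\le i_c$. This is less than $3T_c\le\Delta$, so every ad fits on the line.

Let $c$ be a phase and let $b\in[m]$ satisfy $b\ge3T_c$. The same bound shows that $x(b)\ge x_c$. If moreover $b\le T_{c+1}$, or $c$ is the last phase, then no buyer after $i_c$ has a slot in $[b]$. In that case
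\begin{equation}\label{eq:good}
F(x(b))\ge F(x_c)\ge R(T_c)/2.
\end{equation}

Now fix $b$, let $\beta=\min\{b,\Delta\}\ge\delta b$, and choose $c$ so that $\zeta=\beta/T_c\in[1,9)$. The random variable $\zeta$ has density $1/(\zeta\ln9)$. If $\zeta\ge3$, then $c$ is a phase and $b\ge3T_c$. Also $T_{c+1}>\beta$, so either $b<T_{c+1}$ or $c$ is the last phase. Hence (\ref{eq:good}) applies, and
\[
\mathrm E\,[F(x(b))]\ge\int_3^9\frac{R(\beta)}{2\zeta}\cdot\frac{d\zeta}{\zeta\ln9}=\frac{R(\beta)}{9\ln9}\ge\frac{\delta R(b)}{20}.
\]
By Lemma~\ref{lem:price}, the expected revenue is at least $\delta B/20$.
\end{proof}

\begin{theorem}\label{thm:mono}
For monotone qualities and arbitrary demands, an envy-free solution with revenue at least $\delta\cdot\OPT/180$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Compute the order of Lemma~\ref{lem:order}. The layout maximizing $\sum_b\omega_bF(x(b))$ is found by dynamic programming, with a buyer and the last slot of her ad as the state. Price this layout by Lemma~\ref{lem:price}. Lemmas~\ref{lem:upper} and~\ref{lem:layout} give the bound.
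\end{proof}

\section{Multiple Peaks Case}\label{sec:multi}

\begin{theorem}\label{thm:multi}
Suppose that we are given a partition of the line into $h$ runs, each of length at least $d_{\max}$, with slack $\delta$. In polynomial time one can compute an envy-free solution with revenue at least
\[
\max\left\{\frac{\delta\cdot\OPT}{220h},\ \frac{\delta\cdot\SW}{6(1+\ln m)}\right\}.
\]
\end{theorem}
\begin{proof}
We construct one solution for each bound and return the better one.

\emph{The first bound.} Let $B_t$ be the quantity $B$ for run $t$ alone, read from its high end. The proof of Lemma~\ref{lem:upper} shows that the winners of an optimal solution who lie inside run $t$ pay at most $9B_t$. At most two other winners meet this run. By Lemma~\ref{lem:chain} with constant $r$, each values her part of it at no more than $B_t$. Hence $\OPT\le11\sum_tB_t$. Selling only in the run with the largest $B_t$, as in Section~\ref{sec:mono}, earns at least $\delta B_t/20\ge\delta\cdot\OPT/(220h)$.

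\emph{The second bound.} Try every reserve $r\in\{v_1,\dots,v_n\}$, and choose either the odd-numbered or the even-numbered runs. Each chosen run is consumed from its high end. Process the buyers with $v_i\ge r$ by non-decreasing demand, breaking ties by non-increasing value. Buyer $i$ looks at the first $d_i$ unconsumed slots of each chosen run that still has that many, and takes the window of highest quality. That window is consumed, together with the next slot of the run, if there is one, which stays unsold. If there is no such window, she is \emph{rejected}, as all later buyers will be.

Consider the winners $1,\dots,k$ of one demand $d$, in the order processed. Their windows have qualities $t_1\ge\dots\ge t_k$. Let $\rho$ be the highest value of a rejected buyer of demand $d$, or $r$ if there is none. Charge
\[
P_k=\rho t_k,\qquad P_l=P_{l+1}+v_{l+1}(t_l-t_{l+1})\quad(l<k),
\]
and spread each payment over the slots in proportion to quality. Then $rt_l\le\rho t_l\le P_l\le v_lt_l$.

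We check envy-freeness. A buyer of value below $r$ wants nothing. A rejected buyer of demand $d$ fits only into ads of length exactly $d$, and these cost at least $\rho$ per unit of quality. Winner $i$ prefers window $l$ to window $l+1$ by $(v_i-v_{l+1})(t_l-t_{l+1})$, so her own window is the best of these $k$. Finally, if a longer ad is sold, then $\rho=r$ and $u_i\ge(v_i-r)t_k$. A window of length $d$ inside that ad was unconsumed when buyer $k$ chose, so its quality is at most $t_k$. It costs at least $r$ per unit of quality, so $i$ does not envy it.

Let $G$ be the quality sold, so that the revenue is at least $rG$. The consumed slots have quality at most $2G$. Call a chosen run \emph{full} if fewer than $d_{\max}$ of its slots remain unconsumed. At least a $\delta$ fraction of the quality of a full run is consumed. Thus the full runs and the consumed slots together have quality at most $2G/\delta$.

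Let $(Y_i)$ be any allocation to buyers of value at least $r$. Each $Y_i$ meets at most one chosen run. If it meets the unconsumed part of a run that is not full, then $i$ could have chosen that run, so $q(X_i)$ is at least the quality of this intersection. Hence $(Y_i)$ uses quality at most $2G/\delta+G\le3G/\delta$ in the chosen runs.

Let $A$ be $6/\delta$ times the best revenue found. Adding the bounds for odd and even runs shows that any allocation to buyers of value at least $r$ has quality at most $A/r$. This extends to all real $r\in(0,v_{\max}]$ by rounding $r$ up to a buyer's value. In particular $v_{\max}q_{\max}\le A$. Integrating over $r$ for an allocation of optimal welfare,
\[
\SW\le\int_0^{v_{\max}/m}mq_{\max}\,dr+\int_{v_{\max}/m}^{v_{\max}}\frac Ar\,dr\le A(1+\ln m).\qedhere
\]
\end{proof}

The logarithm is necessary in a comparison with welfare. With $q_j=d_i=1$ and $v_i=1/i$ for $i\in[m]$, we have $\OPT=1$ and $\SW\ge\ln m$.

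\section{The Threshold for Identical Qualities}\label{sec:ident}

Except in Theorem~\ref{thm:peak}, we now assume that $q_j=1$ for all $j$. Write $w_i=v_id_i$. A \emph{tariff} is a function $f:\{0,\dots,m\}\to\mathbb R_{\ge0}$ with $f(0)=0$ and $f(a)+f(b)\le f(a+b)$ whenever $a+b\le m$. A group $G$ of buyers with $d(G)\le m$ is \emph{tight} if $\sum_{i\in G}f(d_i)=f(d(G))$. Singletons are tight, and by superadditivity so is every subset of a tight group.

\begin{lemma}\label{lem:tariff}
There is an envy-free solution with winner set $S$ and revenue $P$ if and only if there are a tariff $f$ and a partition $\mathcal G$ of $S$ into tight groups such that
\[
w_i\ge f(d_i)\ \ (i\in S),\qquad w_i\le f(d_i)\ \ (i\notin S),\qquad d(S)+|\mathcal G|\le m+1,\qquad P=\sum_{i\in S}f(d_i).
\]
\end{lemma}
\begin{proof}
Given a solution, let $f(d)$ be the least price of a window of length $d$. This is a tariff, every winner pays $f(d_i)$, and every loser has $w_i\le f(d_i)$. Form one group from each maximal window of sold slots. The price $\sum_{i\in G}f(d_i)$ of that window is at least $f(d(G))$, so the group is tight. The groups are separated by unsold slots, which gives the space bound.

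Conversely, place the groups from left to right, separated by single unsold slots. Price the $j$-th slot of each group at $f(j)-f(j-1)\ge0$. A sold window of length $d$ costs $f(a+d)-f(a)\ge f(d)$ for some $a$. The ads of a group cost $f(d(G))=\sum_{i\in G}f(d_i)$ in total, so each costs exactly $f(d_i)$.
\end{proof}

\subsection{Hardness}

\begin{theorem}\label{thm:hard}
Fix $\eps>0$ and $\delta\in(0,1)$. For identical qualities, it is NP-hard to obtain revenue $(\delta+\eps)\OPT$ on instances of slack at least $\delta$. On instances of unrestricted slack, it is NP-hard to obtain $\OPT/m^{1-\eps}$.
\end{theorem}
\begin{proof}
We reduce from Vertex Cover. Let the graph have vertex set $[\nu]$ and edge set $E$, and let $k$ be the bound on the cover. The construction has two integer parameters $K\ge2$ and $N\ge0$.

Put $\xi_u=u+2\nu u^2\le Z:=3\nu^3$. The sum $\xi_u+\xi_{u'}$ determines $u+u'$, by reduction modulo $2\nu$, and then $u^2+u'^2$. It therefore determines the multiset $\{u,u'\}$. Let
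\[
M=5Z+k(Z+1)+N+1,\qquad A=3M+5Z,\qquad L=4M(\nu+|E|+k+N+2).
\]
With $D=KL+A$, there are $m=D+NL+(k+1)M-1$ slots and the following buyers.
\begin{center}
\begin{tabular}{lll}
buyer & demand $d$ & total value $w$\\\hline
one large buyer & $D$ & $D$\\
one probe & $L$ & $L+1/(2K)$\\
$N$ fillers & $L$ & $L+A$\\
each vertex $u$ & $M+\xi_u$ & $d-1/8$\\
each edge $uu'$ & $M+5Z-\xi_u-\xi_{u'}$ & $d-1/8$
\end{tabular}
\end{center}

The vertex and edge buyers, which we call \emph{graph buyers}, have demands in $(M,2M)$. A multiset of at most three of them has total demand $A$ if and only if it consists of an edge and its two ends. Indeed, two demands sum to less than $A$. Three vertices give at most $3M+3Z$, and a triple with two or more edges gives at least $3M+6Z$. The remaining case follows from the choice of $\xi$.

\emph{Suppose that there is a cover of size at most $k$.} Let $S$ consist of the large buyer, the fillers and the vertices of the cover. Then $d(S)+|S|\le m+1$. Let $f(d)$ be the largest total value of a multiset of buyers outside $S$ whose total demand is at most $d$. This is a tariff, and $w_i\le f(d_i)$ outside $S$.

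We check that $f(d_i)\le w_i$ on $S$. For a vertex, only one graph buyer fits into her demand, so $f(d_i)\le d_i-1/8$. For a filler, $f(L)=L+1/(2K)$. For the large buyer, a multiset of demand at most $D$ contains at most $K$ probes, whose value exceeds their demand by at most $1/2$. If the multiset has value more than $D$, it must have demand exactly $D$ and at most three graph buyers. Their total demand is less than $L$, so it equals $A$. They then form an uncovered edge, which is impossible. By Lemma~\ref{lem:tariff} with singleton groups, $\OPT\ge f(D)+Nf(L)\ge(K+N)L$.

\emph{Suppose that there is no such cover.} Assume that the large buyer wins in some envy-free solution. If a filler lost, every window of length $L$ would cost at least $L+A$, and the large buyer would pay at least $K(L+A)>D$. So all fillers win, and only $(k+1)M-1$ slots remain. The probe therefore loses, and at most $k$ graph buyers win. Some edge loses together with both its ends, since otherwise the winning vertices and one end of each winning edge would form a cover. Tile the large ad with $K$ windows for the probe and one for each of these three buyers. None of them is envious, so the ad costs at least $D+1/2-3/8>D$, a contradiction. Hence the large buyer loses, and $\OPT$ is at most the total value of the others, which is at most $(N+2)L$.

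It is thus NP-hard to obtain more than a fraction $(N+2)/(K+N)$ of $\OPT$, provided that $K$ and $N$ are polynomially bounded. Since $m\le(K+N+1)L$, the slack is at least $N/(K+N+1)$. For the first statement, take $N=\lceil\delta(K+1)/(1-\delta)\rceil$ and a large constant $K$. The slack is at least $\delta$, and the fraction tends to $\delta$ as $K$ grows. For the second, take $N=0$ and $K=L^t$ for a large constant $t$. The gap is $L^t/2$, while $m\le2L^{t+1}$.
\end{proof}

A variant of this construction explains why Theorem~\ref{thm:multi} measures the slack within runs.

\begin{theorem}\label{thm:peak}
For single-peaked qualities and $d_{\max}\le\sqrt m$, it is NP-hard to obtain revenue $\OPT/m^{1/5}$.
\end{theorem}
\begin{proof}
By taking two copies of the graph and doubling $k$, we may assume that the smallest cover has size at most $k$ or at least $k+2$. Use the construction above with $N=0$, but with $M=5Z+k(Z+1)+K+3$. Add a second probe, and a \emph{guard} with demand $1$ and value $2L$. Raise the quality of the first $K$ slots to $2$, and call them the \emph{peak}. Then prepend slots of quality $0$ until $m=D^2$.

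If there is a cover of size at most $k$, the previous solution, with the guard as an additional winner, fits into the slots of quality $1$. So $\OPT\ge KL$.

Otherwise, suppose that the large buyer wins a window $I$. If $I$ contains the peak, then the guard has utility at most $2L$, so each peak slot costs at least $2L$. This gives $p(I)\ge2KL>D+K=q(I)$, which is impossible.

Suppose next that $I$ has no slot of quality $0$. Only $(k+1)M-1$ slots of positive quality lie outside $I$, and at most one ad contains slots of both zero and positive quality. So at most one probe and at most $k+1$ graph buyers have positive utility. Hence a probe, an edge and both its ends have utility zero. Tiling $I$ as before, with the probe windows first, gives $p(I)\ge q(I)+1/8$, which is again impossible.

Thus $I$ ends before the last peak slot and is worth at most $2K$. Adding the largest possible values of the other buyers gives $\OPT\le11L$. Take $K$ to be a sufficiently large polynomial in $s=\nu+|E|+k+2$. Then $m=O(K^4s^2)$, so the gap $K/11$ exceeds $m^{1/5}$.
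\end{proof}

\subsection{A Matching Algorithm}

\begin{theorem}\label{thm:ident}
For identical qualities, arbitrary demands and every fixed $\eps>0$, an envy-free solution with revenue at least $(\delta-\eps)\OPT$ can be computed in polynomial time.
\end{theorem}

We will obtain $(\delta-10\eps)\OPT$, where $\eps=1/k$ for an integer $k\ge10$. If $m<k^3+k^2$, we enumerate all allocations and find their optimal prices by linear programming. So assume that $k^2+k\le\eps m$, and put
\[
m'=(1+2\eps)m,\qquad C=m-d_{\max}-2\eps m\ge(\delta-3\eps)m.
\]
We may also assume that $C>0$, since otherwise there is nothing to prove. A buyer is \emph{short} if $d_i\le k$, and \emph{long} otherwise. The first step finds a tariff that nearly satisfies the conditions of Lemma~\ref{lem:tariff}.

\begin{lemma}\label{lem:dp}
In polynomial time one can find a tariff $g$, a set $W$ of buyers and a partition $\mathcal G$ of $W$ into groups of demand at most $m$, such that
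\begin{itemize}
\item[(a)] $w_i\ge(1-\eps^2)g(d_i)$ for $i\in W$, and $w_i\le(1+\eps^2)g(d_i)$ for $i\notin W$;
\item[(b)] $g(d(G))\le(1+\eps^2)\sum_{i\in G}g(d_i)$ for $G\in\mathcal G$, and $d(W)+|\mathcal G|\le m'$;
\item[(c)] $\Gamma:=\sum_{i\in W}g(d_i)\ge(1-\eps)\OPT$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta=\eps^2/4$ and $z_t=\eta v_{\min}(1+\eta)^t$. Let $T$ be the least index with $z_T>2mv_{\max}$. It is polynomial in the input size. Let $H$ be a constant integer with $(1+\eta)^{-H}\le\eta$.

A \emph{staircase} is an integer sequence $1=\ell_0\le\dots\le\ell_T=m+1$. It defines $\sigma(d)=z_t$ for $\ell_t\le d<\ell_{t+1}$. Regard each $t<T$ as a knapsack item of size $\ell_t$ and profit $z_t$. Let $\gamma_t=\max_{s\le t-H}z_s/\ell_s$, or $0$ if $t<H$. The staircase is \emph{valid} if, whenever $\ell_t<\ell_{t+1}$, every multiset of items from $(t-H,t]$ with total size $a<\ell_{t+1}$ and total profit $z$ satisfies
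\begin{equation}\label{eq:valid}
z+\gamma_t(\ell_{t+1}-1-a)\le(1+2\eta)z_t.
\end{equation}
Let $g(d)$ be the largest profit of a multiset of items of total size at most $d$. Then $g$ is a tariff, and validity gives $\sigma\le g\le(1+2\eta)\sigma$ on $[m]$.

A \emph{plan} consists of a valid staircase, a set $W$ and a partition $\mathcal G$ of $W$ such that:
\begin{itemize}
\item $\sigma(d_i)\le(1+\eta)w_i$ for $i\in W$, and $w_i\le(1+\eta)\sigma(d_i)$ for $i\notin W$;
\item each group is one long buyer, or a set of short buyers of total demand at most $2k$;
\item $\sigma(d(G))\le(1+\eta)\sum_{i\in G}\sigma(d_i)$ for each group, and $d(W)+|\mathcal G|\le m'$.
\end{itemize}
Its value is $\sum_{i\in W}\sigma(d_i)$. Since $(1+\eta)(1+2\eta)\le1+\eps^2$, every plan satisfies (a) and (b).

\emph{A good plan exists.} Apply Lemma~\ref{lem:tariff} to an optimal solution, let $W$ be its winner set, and replace $f$ by the tariff
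\[
f'(d)=\min\{f(d),v_{\max}d\}+\eta v_{\min}d.
\]
Winners have $f(d_i)\le f'(d_i)\le(1+\eta)w_i$, and losers have $w_i\le f'(d_i)$. The groups remain tight, because the minimum equals $f$ at the demands of winners and of groups.

Let $\ell_t$ be the least $d$ with $f'(d)\ge z_t$, or $m+1$ if there is none. Then $\sigma\le f'<(1+\eta)\sigma$ on $[m]$. To verify (\ref{eq:valid}), fill the remaining size $\ell_{t+1}-1-a$ with as many copies as possible of the item attaining $\gamma_t$, if there is one. The total profit is at least the left side of (\ref{eq:valid}) minus $\eta z_t$. By superadditivity it is at most $f'(\ell_{t+1}-1)<(1+\eta)z_t$. So the staircase is valid.

Split each group into parts of the permitted kinds, so that all but at most one of its parts have demand more than $k$. The parts are tight, and the number of groups grows by at most $\eps m$. We obtain a plan of value at least $\OPT/(1+\eta)$.

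\emph{The best plan can be computed.} Enumerate $\sigma(1),\dots,\sigma(2k)$ and the number of short groups with each multiset of demands. There are polynomially many choices. To test one, fill its groups with the highest-valued buyers of each short demand.

Then run a dynamic program over $t$. Step $t$ chooses $\ell_{t+1}$, consistently with the enumerated values, and the long members of $W$ with demands in $[\ell_t,\ell_{t+1})$. The state records the last $H$ terms of the staircase, the number $\gamma_t$, and the space used so far, where a long winner uses $d_i+1$. There are polynomially many states, as $\gamma_t$ has at most $mT+1$ possible values. Testing (\ref{eq:valid}) and choosing the long winners in one step are knapsack problems with capacity $O(m)$. The best plan satisfies (c).
\end{proof}

The errors in Lemma~\ref{lem:dp} cannot simply be rounded away. Raising the prices slightly may drive away every winner, and lowering them may attract more buyers than the line can hold. We instead obtain a new tariff as the market-clearing prices of an auxiliary market, in which $g$ is a production cost.

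A \emph{pattern} $\pi$ is a non-empty multiset of positive integers with sum $|\pi|\le m$. Let $n_d(\pi)$ be the multiplicity of $d$ in $\pi$. For $0\le\lambda\le1-\eps$ and $\rho\ge0$, define the cost
\[
c(\ell)=\lambda g(\ell)+(1-\lambda)\rho(\ell+1),
\]
and consider the following linear program.
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad&\sum_iw_ix_i-\sum_\pi c(|\pi|)y_\pi\\
\text{s.t.}\quad&\sum_{i:d_i=d}x_i\le\sum_\pi n_d(\pi)y_\pi\qquad\forall\,d\in[m]\\
&0\le x_i\le1,\qquad y_\pi\ge0.
\end{aligned}
\end{equation}
Its dual minimizes $\sum_i(w_i-f(d_i))^+$ over $f\ge0$, subject to $\sum_{d\in\pi}f(d)\le c(|\pi|)$ for all $\pi$. Separation for the dual is a knapsack problem with capacity at most $m$. Hence the ellipsoid method~\cite{GLS88} finds an optimal dual solution and an optimal vertex of (\ref{eq:lp}) in polynomial time. Write
\[
g(y)=\sum_\pi y_\pi g(|\pi|),\qquad s(y)=\sum_\pi y_\pi(|\pi|+1),\qquad c(y)=\lambda g(y)+(1-\lambda)\rho s(y),
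\]
and let $\bar\rho=(1-2\eps)\Gamma/m'$.

\begin{lemma}\label{lem:path}
In polynomial time one can find $\lambda$, $\rho$ and an optimal solution $(x,y)$ of (\ref{eq:lp}) with $s(y)\le C$ and $c(y)\ge\frac{1-\eps}{1+\eps}\,\bar\rho\,C$.
\end{lemma}
\begin{proof}
Move $(\lambda,\rho)$ along the three segments
\[
(1-\eps,\,0)\ \longrightarrow\ (1-\eps,\,\bar\rho)\ \longrightarrow\ (0,\,\bar\rho)\ \longrightarrow\ (0,\,\bar\rho+v_{\max}).
\]
We first find a point of this path, and an optimal solution there, such that
\begin{equation}\label{eq:clear}
s(y)\le C\qquad\text{and}\qquad\rho s(y)=\rho C.
\end{equation}

Compute an optimal vertex at each of the four corners, taking the zero solution at the last. If the first has $s\le C$, it satisfies (\ref{eq:clear}). Otherwise some segment has an optimal vertex with $s>C$ at its start and one with $s\le C$ at its end. On this segment the feasible region is fixed and the objective is affine in a parameter $\tau\in[0,1]$. Vertices have polynomial bit length. So the set of $\tau$ at which a given vertex is optimal is a closed interval whose endpoints are rationals of polynomial bit length.

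Bisect the segment, keeping optimal vertices with $s>C$ and $s\le C$ at the two ends. After polynomially many steps the current range contains at most one such rational, and so the optimality intervals of the two vertices meet. We find a common point by equating their objective values. A convex combination of the two vertices is optimal there and has $s(y)=C$.

We now compare $(x,y)$ with the integral solution given by $W$ and $\mathcal G$. Feasibility and superadditivity give $\sum_ix_ig(d_i)\le g(y)$. By Lemma~\ref{lem:dp}(a),
\[
\sum_iw_ix_i-g(y)\le\sum_ix_i\bigl(w_i-g(d_i)\bigr)\le\sum_{i\in W}w_i-\Gamma+\eps^2\Gamma+\eps^2g(y).
\]
By optimality and Lemma~\ref{lem:dp}(b),
\[
\sum_iw_ix_i-g(y)+(1-\lambda)\bigl(g(y)-\rho s(y)\bigr)\ge\sum_{i\in W}w_i-\lambda\Gamma-\eps^2\Gamma-(1-\lambda)\rho m'.
\]
Subtracting, and dividing by $1-\lambda\ge\eps$, we get
\[
g(y)-\rho s(y)\ge\Gamma-\rho m'-\eps\bigl(2\Gamma+g(y)\bigr).
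\]
By (\ref{eq:clear}) this says that $(1+\eps)g(y)\ge\rho C+(\bar\rho-\rho)m'$. Therefore
\[
(1+\eps)\,c(y)\ge\rho C+\lambda(\bar\rho-\rho)m'.
\]
On the first segment the right side is at least $(1-\eps)\bar\rho C$, because $m'\ge C$. On the other two its last term vanishes, and $\rho\ge\bar\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Take $(x,y)$ from Lemma~\ref{lem:path} and an optimal dual solution $f$. Replace each $f(\ell)$ by $\max_{|\pi|=\ell}\sum_{d\in\pi}f(d)$. This preserves dual feasibility and lowers no entry, so $f$ remains optimal, and it is now a tariff. Complementary slackness gives:
\begin{itemize}
\item $w_i\ge f(d_i)$ if $x_i>0$, and $w_i\le f(d_i)$ if $x_i<1$;
\item $\sum_{d\in\pi}f(d)=c(|\pi|)\ge f(|\pi|)$ if $y_\pi>0$, so every used pattern is tight;
\item $\sum_ix_if(d_i)=c(y)$.
\end{itemize}
Hence any set $S$ with $\{i:x_i=1\}\subseteq S\subseteq\{i:x_i>0\}$ meets the first two conditions of Lemma~\ref{lem:tariff} exactly.

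We choose such a set as follows. For each $d\le k$, take $\lceil\sum_{i:d_i=d}x_i\rceil$ buyers of demand $d$. Among the long buyers with $0<x_i<1$, take the shortest prefix, in non-increasing order of $f(d_i)/d_i$, whose demand reaches their fractional total $\sum x_id_i$. Then
\[
\sum_{i\in S}f(d_i)\ge c(y),\qquad d(S)\le\sum_\pi y_\pi|\pi|+k^2+d_{\max}.
\]

Make each long member of $S$ a group by herself. There are at most $\eps(C+d_{\max})\le\eps m$ of them. For the short members, delete the entries larger than $k$ from the used patterns. The resulting patterns are tight, and with weights $y$ they cover the fractional number of buyers of each demand $d\le k$. These are $k$ covering constraints, so there is a cover of least total weight that uses at most $k$ of the patterns. Rounding its weights up accommodates all short members of $S$ in at most $\sum_\pi y_\pi+k$ tight groups. In total, $d(S)$ plus the number of groups is at most
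\[
s(y)+d_{\max}+k^2+k+\eps m\le C+d_{\max}+2\eps m=m.
\]
Lemma~\ref{lem:tariff} now gives an envy-free solution with revenue at least
\[
c(y)\ge\frac{1-\eps}{1+\eps}\cdot\frac{1-2\eps}{1+2\eps}\,(1-\eps)(\delta-3\eps)\,\OPT,
\]
which is at least $(\delta-10\eps)\OPT$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

On a line with monotone qualities, the approximability of envy-free pricing depends, up to a constant factor, only on how much room the largest ad leaves. For identical qualities the dependence is exact. In that case the computational loss vanishes as the ads become small relative to the line, however many different sizes there are.

Two gaps remain. For general monotone qualities the best achievable fraction lies between $\delta/180$ and $\delta$, and we do not know whether it tends to $1$ with $\delta$. For an unbounded number of runs with constant slack, we have a logarithmic approximation but only constant-factor hardness. The second question is the relevant one for television, where each commercial break contributes its own peaks.

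\end{document}
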